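# Entropy and sharp limits on convergence rates in the combinatorial integral approximation for causal filters

Claude

*Autonomous unpublished manuscript*

**Abstract** The combinatorial integral approximation decomposition rounds a relaxed control to a discrete-valued control on a grid with $N$ cells. For convolution with a $W^{1,1}$ kernel, Kirches, Manns and Ulbrich bound the state error on equidistant grids by $O(1/N)$. We determine how far this can be improved for causal systems and for relaxed controls that stay a fixed distance inside the convex hull of the control values. For every nonzero scalar integrable kernel, all prescribed grids and every rounding method, worst-case error bounds $e^{-L_N}\le 1$ must satisfy $\sum_N L_N^2/N^2<\infty$. Every nondecreasing sequence that passes this test is achieved, for large $N$, with some smooth kernel. If the $N$ intervals may depend on the control, the sharp test is $\sum_N L_N/N^2<\infty$. For an individual linear time-invariant system and cellwise constant controls on equidistant grids, we show that the optimal error in $L^p$, $2\le p<\infty$, lies between constant multiples of two entropy numbers. Both have index proportional to $N$, and the upper one is taken on the doubled horizon. Finally, we give a non-compact filter for which, on triadic grids, sum-up rounding does not converge while optimal rounding of cellwise constant controls has order $\log 2/\log 3$.

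**Keywords** Mixed-integer optimal control · Combinatorial integral approximation · Lower bounds · Entropy numbers · Noise shaping

**Mathematics Subject Classification** 41A25 · 41A46 · 47B06 · 49M25 · 90C11

## 1 Introduction

We study tracking problems with a discrete-valued control,

$$
\begin{aligned}
&\inf_q\ \|Kq-f\|_{L^p(0,1)}\\
&\ \text{s.t. } q(t)\in\Xi=\{\xi_1,\dots,\xi_M\}\subset\mathbb R^m\ \text{ for a.a. } t\in(0,1),
\end{aligned}\tag{P}
$$

where the control-to-state operator $K$ is linear, causal and time-invariant. The main example is the filter $(Kq)(t)=\int_0^t k(t-s)q(s)\,ds$. After discretization, it gives the filtered approximation problem that Buchheim et al. [4] solve by branch and bound.

The combinatorial integral approximation (CIA) decomposition [21] first computes a relaxed control $x$ with values in $\operatorname{conv}\Xi$. It then rounds $x$ to a $\Xi$-valued control $q$ on a grid with $N$ cells. This increases the objective by at most the state error $\|K(q-x)\|$. On equidistant grids, sum-up rounding (SUR) gives an error $O(1/N)$ for ODEs [20] and for sufficiently regular evolution equations [13]. Non-uniform grids are studied in [2].

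Kirches, Manns and Ulbrich [17] showed that compactness of $K$ suffices for convergence, which covers all kernels $k\in L^1$. Their rate $O(1/N)$ comes from the separate hypothesis $k\in W^{1,1}(\mathbb R)$, see [17, Thm 5.2]. This leaves two questions. How small can the error be if the kernel, the grid and the rounding algorithm are all chosen in the best way? And for a given $K$, does its degree of compactness determine the best rate?

The closest results come from analog-to-digital conversion. Daubechies and DeVore [6] obtained every polynomial order for one-bit quantization of bandlimited signals, and Güntürk [11] obtained exponential accuracy, see also [7]. Krahmer and Ward [18] bounded the exponent by an entropy argument. The schemes in [7,11] feed past errors back through a filter, and their stability rests on an $\ell^1$ bound for that filter, see also [5]. These accuracy results are specific to low-pass reconstruction on an unbounded time axis. On finite horizons, the scale $\exp(-c\sqrt N)$ is familiar from the work of Borwein, Erdélyi and Kós [3] on polynomials with bounded coefficients. We are not aware of a sharp lower bound that holds for every causal kernel, or of an upper bound for the rounding error in terms of entropy alone.

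Our upper bound in terms of entropy uses the method with which Guo, Fang and Lu [12], building on Banaszczyk [1] and on Smirnov and Vershynin [23], proved the Komlós conjecture. We follow the simplification by Karingula and Lovett [15].

### 1.1 Contributions

The relaxed controls take values in a compact set $U$ that has nonempty interior and lies in the interior of $\operatorname{conv}\Xi$. Without such a margin, the order $1/N$ on equidistant grids can be optimal even for smooth kernels (Example 2.3).

We answer the first question for scalar causal kernels. If some nonzero $k\in L^1$ admits worst-case error bounds $e^{-L_N}\le1$ on prescribed grids, then $\sum L_N^2/N^2<\infty$. If the intervals may be adapted to the control, then $\sum L_N/N^2<\infty$. For nondecreasing sequences, both conditions are also sufficient for the existence of such a kernel (Theorems 5.3 and 5.4).

We answer the second question for cellwise constant controls on equidistant grids and $2\le p<\infty$. The optimal error agrees with the entropy numbers of the discretized operator up to constant factors in the value and the index, and up to a doubling of the horizon (Theorem 4.1). The constants do not depend on $K$. The upper bound is an existence result. Its main ingredient is a stability theorem for error feedback under an $\ell^2$ condition, valid for finite sets $\Xi\subset\mathbb R^m$ (Theorem 3.4).

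For scalar filters supported in $[0,1/2]$ and $p=2$, we give a corresponding criterion in the frequency domain. We apply it on triadic grids to convolution with a Cantor measure, which violates the compactness assumption of [17] (Theorem 6.2).

### 1.2 Structure of the article

Section 2 fixes the setting. In Sect. 3, we prove the stability theorem and construct feedback filters from coverings. Section 4 combines the two. In Sect. 5, we derive the limits on the convergence rate. Section 6 treats the non-compact example, and Sect. 7 lists what remains open.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball in $\mathbb R^m$, and $|\cdot|_\infty$ for the maximum norm. Matrices carry the spectral norm. The letter $g$ denotes a standard Gaussian vector. Functions are extended by zero outside their domains. Once $N$ is fixed, we identify $v\in(\mathbb R^m)^n$ with the step function that equals $v_i$ on $[(i-1)/N,i/N)$.

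For a bounded set $Y$ in a normed space and $R\ge0$, the *entropy number* $\operatorname{ent}(R,Y)$ is the infimum of all $\delta>0$ such that at most $e^R$ closed balls of radius $\delta$ cover $Y$. The mean of a $2\pi$-periodic function $f$ is $\operatorname{av}(f)$, and $\log^\pm=\max\{\pm\log,0\}$.

## 2 Standing assumptions and the optimal rounding error

Let $S_s$ denote the delay $(S_sx)(t)=x(t-s)$, acting on functions on $(0,2)$.

**Assumption 1**

1. The set $U\subset\operatorname{int}\operatorname{conv}\Xi$ is compact and has nonempty interior.
2. The space $Z$ is a separable real Hilbert space, and $2\le p<\infty$.
3. The operator $K:L^\infty((0,2),\mathbb R^m)\to L^p((0,2),Z)$ is linear and bounded, and $KS_s=S_sK$ for $0\le s\le2$.

The last condition implies causality: if $x=0$ on $(0,s)$, then $Kx=0$ on $(0,s)$. The simplex-valued controls of [17] correspond to choosing $\Xi$ as the vertex set of a simplex in $\mathbb R^{M-1}$.

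We set $D:=\operatorname{diam}\Xi$ and fix $x_U\in U$ and $c_U,\rho,\eta>0$ such that

$$
x_U+[-c_U,c_U]^m\subset U,\qquad U+[-\rho,\rho]^m+\eta\mathbb B\subset\operatorname{conv}\Xi. \tag{2.1}
$$

**Definition 2.1** The *optimal rounding error* on the equidistant grid is

$$
E_N:=\sup_{x\in U^N}\ \min_{q\in\Xi^N}\|K(q-x)\|_{L^p((0,1),Z)}.
$$

**Remark 2.2** The number $E_N$ is the largest possible gap between the discretized problem (P) and its relaxation to $U$:

$$
E_N=\sup_f\Big(\min_{q\in\Xi^N}\|Kq-f\|-\min_{x\in U^N}\|Kx-f\|\Big).
$$

One direction is the triangle inequality, and the other follows by taking $f=Kx$.

**Example 2.3** The margin in (2.1) matters. Let $\Xi=\{0,1\}$, and let $k\ge0$ have integral one and support in $[0,1/4]$. Let $N\ge4$ and $x=\frac12\mathbf 1_{[0,1/N)}$. If $q\in\Xi^N$ equals one on a cell that starts before $1/2$, then $\int_0^1k*q\ge1/N$. Otherwise $k*q$ vanishes a.e. on the support of $k*x$. In both cases, $\|k*(q-x)\|_{L^1(0,1)}\ge1/(2N)$.

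## 3 Approximation arguments

We look for roundings of the form $q-x=(I+H)u$, where $H$ is strictly block lower triangular. Section 3.1 shows that they exist if the columns of $H$ are small in the Euclidean norm. Section 3.2 constructs $H$ such that $K(I+H)$ is small.

### 3.1 Control approximation with error feedback

The entry $u_i$ must lie in $\Xi-x_i-(Hu)_i$, a set that depends on the earlier entries. We therefore need a balancing argument that can handle every set of the following kind.

**Definition 3.1** A finite set $A\subset\mathbb R^m$ is *admissible* if $\eta\mathbb B\subset\operatorname{conv}A\subset D\mathbb B$.

**Lemma 3.2** *There are $t_1,\dots,t_J\in\mathbb R^m$ with $\sum_it_i=0$ and $\tau\in(0,1)$, depending only on $m,\eta,D$, with the following property. Let finitely many nonempty sets $T_r\subset\{1,\dots,J\}$ and weights $\gamma_r\ge0$ with sum one be given. Suppose that $\pi_j:=\sum_{r:\#T_r=j}\gamma_r$ satisfies $\sum_{j=1}^J|\pi_j-1/J|\le\tau$. Then the set*

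$$
\mathcal C:=\sum_r\gamma_r\operatorname{conv}\{t_i:i\in T_r\}
$$

*intersects every admissible set.*

*Proof* Let $X$ be uniformly distributed on $r_0\mathbb B$, where $r_0$ is chosen such that $\mathbb E|\langle v,X\rangle|=12D^2|v|/\eta$ for all $v$. Set $\varepsilon:=\eta/8$ and $\tau:=\varepsilon/r_0$.

Partition the ball into $J$ convex cells of equal volume and diameter at most $\varepsilon$. To do so, cut it into sufficiently many slabs of equal volume along the first coordinate, cut all slabs in the same way along the second coordinate, and so on. Let $t_i$ be the barycenters of the cells. Their sum is zero, and the barycenter $X'$ of the cell containing $X$ satisfies $|X-X'|\le\varepsilon$.

For a function $f$, let $f_{(1)}\le\dots\le f_{(J)}$ be the ordered values $f(t_i)$. We identify a unit vector $\theta$ with the function $\langle\theta,\cdot\rangle$. The quantile functions of $\langle\theta,X\rangle$ and $\langle\theta,X'\rangle$ differ by at most $\varepsilon$, and the first does not depend on $\theta$. Hence $|\theta_{(j)}-\theta'_{(j)}|\le2\varepsilon$ for all unit vectors $\theta,\theta'$.

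The support function of $\mathcal C$ is $h=\sum_r\gamma_rh_r$ with $h_r(\theta)=\max_{i\in T_r}\langle\theta,t_i\rangle$. For $j=\#T_r$ we have $h_r(\theta)\ge\theta_{(j)}$. Since $\sum_j\theta_{(j)}=0$, it follows that

$$
h(\theta)\ge\sum_j\pi_j\theta_{(j)}\ge-\tau r_0=-\varepsilon. \tag{3.1}
$$

Now let $f:=\max\{\langle\theta,\cdot\rangle,\langle\theta',\cdot\rangle\}$. The larger of $h_r(\theta)$ and $h_r(\theta')$ is at least $f_{(j)}$, and the smaller is at least $\theta_{(j)}-2\varepsilon$. Summing over $r$ gives

$$
h(\theta)+h(\theta')\ge\mathbb Ef(X')-4\varepsilon\ge\mathbb Ef(X)-5\varepsilon=\frac{6D^2}{\eta}|\theta-\theta'|-5\varepsilon. \tag{3.2}
$$

Suppose that an admissible set $A$ misses $\mathcal C$. For each $a\in A$, separation gives a unit vector $\theta_a$ with $h(\theta_a)<\langle\theta_a,a\rangle\le D$. By (3.2) and $5\varepsilon\le D$, we have $|\theta_a-\theta_b|\le\eta/(2D)$ for all $a,b\in A$. Fix $a$, and use admissibility to choose $b\in A$ with $\langle\theta_a,b\rangle\le-\eta$. Then $h(\theta_b)<\langle\theta_b,b\rangle\le-\eta/2$, which contradicts (3.1). □

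The next proof is the sorting induction of [15, Lemma 1.4], which goes back to the rearrangement in [12]. There, one chooses a sign in each step. Lemma 3.2 allows us to choose from vector-valued sets that depend on the past.

**Lemma 3.3** *Let $\Lambda$ be a finite set. Let $P:\mathbb R^d\times\Lambda\to[0,\infty)$ be a Borel probability density whose $\mathbb R^d$-component is integrable with mean zero. Let $W_1,\dots,W_n:\mathbb R^m\to\mathbb R^d$ be linear maps with*

$$
\|P(\cdot+W_it_j,\cdot)-P\|_{L^1}\le\tau\quad\text{for all }i,j.
$$

*For all $i$ and all $u_1,\dots,u_{i-1}\in\mathbb R^m$, let an admissible set $A_i(u_1,\dots,u_{i-1})$ be given. Then there are $u_i\in A_i(u_1,\dots,u_{i-1})$, $i=1,\dots,n$, and a finitely supported probability measure on $\{P>0\}$ that has the same $\Lambda$-marginal as $P$ and whose $\mathbb R^d$-component has mean $\sum_iW_iu_i$.*

*Proof* We use induction on $n$, for all $\Lambda$ simultaneously. In finite dimensions, the mean of a probability density is a convex combination of finitely many points at which the density is positive. Applying this for each label $\ell\in\Lambda$ of positive mass proves the case $n=0$.

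For $n\ge1$, define $\tilde P(z,\ell,j)$ as $1/J$ times the $j$-th largest of the numbers $P(z+W_nt_i,\ell)$, $i=1,\dots,J$. Then

$$
\sum_j\tilde P(z,\ell,j)=\frac1J\sum_iP(z+W_nt_i,\ell).
$$

Thus $\tilde P$ is a probability density with mean zero and the same $\Lambda$-marginal as $P$. Sorting does not increase $\ell^1$ distances, so $\tilde P$ satisfies the translation bounds for $W_1,\dots,W_{n-1}$. The mass $\pi_j$ that $\tilde P$ gives to the index $j$ satisfies

$$
\sum_j|\pi_j-1/J|\le\sum_j\|\tilde P(\cdot,\cdot,j)-P/J\|_{L^1}=\frac1J\sum_i\|P(\cdot+W_nt_i,\cdot)-P\|_{L^1}\le\tau.
$$

We apply the induction hypothesis with the label set $\Lambda\times\{1,\dots,J\}$. It gives $u_1,\dots,u_{n-1}$ and atoms $(z_r,\ell_r,j_r)\in\{\tilde P>0\}$ with weights $\gamma_r$ such that

$$
\sum_r\gamma_rz_r=\sum_{i<n}W_iu_i,\qquad\sum_{r:j_r=j}\gamma_r=\pi_j.
$$

By the definition of $\tilde P$, there are sets $T_r$ of cardinality $j_r$ with $P(z_r+W_nt_i,\ell_r)>0$ for $i\in T_r$. Lemma 3.2 provides convex coefficients $(\beta_{ri})_{i\in T_r}$ such that

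$$
u_n:=\sum_r\gamma_r\sum_{i\in T_r}\beta_{ri}t_i\in A_n(u_1,\dots,u_{n-1}).
$$

The measure with mass $\gamma_r\beta_{ri}$ at $(z_r+W_nt_i,\ell_r)$ has the required properties. □

**Theorem 3.4** *There are $\varepsilon_0,C_0>0$, depending only on $\Xi$ and $U$, such that the following holds for all $N$. Let $H\in\mathbb R^{mN\times mN}$ be strictly block lower triangular, with block columns $H_i\in\mathbb R^{mN\times m}$ of norm at most $\varepsilon_0$. Let $\Phi$ be a seminorm on $\mathbb R^{mN}$, and let $x\in U^N$. Then there are $q\in\Xi^N$ and $u\in\mathbb R^{mN}$ with*

$$
q-x=(I+H)u,\qquad|Hu|_\infty\le\rho,\qquad\Phi(u)\le C_0\,\mathbb E\Phi(g).
$$

*Proof* Take $t_j$, $\tau$ and $r_0\ge\max_j|t_j|$ from Lemma 3.2 and its proof. Set

$$
\varepsilon_0:=\frac{\rho\tau}{4\pi r_0},\qquad s:=\frac{4r_0}{\tau},\qquad C_0:=\frac{8s}{\tau}.
$$

Let $P_0(y,z)$ be the following product density on $\mathbb R^{mN}\times\mathbb R^{mN}$. The coordinates of $y$ have density $\rho^{-1}\cos^2(\pi t/(2\rho))$ on $[-\rho,\rho]$, as in [12,23]. The coordinates of $z$ are centered Gaussians with variance $s^2$.

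The function $\sqrt{P_0}$ belongs to $H^1$, and its partial derivatives are orthogonal in $L^2$. Their norms are $\pi/(2\rho)$ in the $y$-directions and $1/(2s)$ in the $z$-directions. The Cauchy–Schwarz inequality gives

$$
\|P_0(\cdot+(a,b))-P_0\|_{L^1}\le2\big\|\partial_{(a,b)}\sqrt{P_0}\big\|_{L^2}\le\frac{\pi|a|}{\rho}+\frac{|b|}{s}.
$$

Define $W_i$ by $\sum_iW_iu_i=(Hu,u)$. For $(a,b)=W_it_j$, the right-hand side is at most $\tau/2$.

Let $P$ be $P_0$ conditioned on the event $\Phi(z)\le C_0\mathbb E\Phi(g)$. By Markov's inequality, this event fails with probability at most $\tau/8$. Hence $\|P-P_0\|_{L^1}\le\tau/4$. Since $P$ is even, it satisfies the hypotheses of Lemma 3.3 with a single label.

Let $\Pi$ be the projection onto $[-\rho,\rho]^m$, and set

$$
A_i(u_1,\dots,u_{i-1}):=\Xi-x_i-\Pi\big((Hu)_i\big).
$$

These sets are well defined because $H$ is strictly block lower triangular, and they are admissible by (2.1). Lemma 3.3 gives $u$ with $u_i\in A_i$ and $(Hu,u)\in\operatorname{conv}\{P>0\}$. By convexity, $|Hu|_\infty\le\rho$ and $\Phi(u)\le C_0\mathbb E\Phi(g)$. In particular, the projection is never active, and $x+u+Hu\in\Xi^N$. □

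### 3.2 Feedback filters from coverings

We first turn a covering into a determinant bound. The argument is in the spirit of the relation between entropy and Gaussian small ball probabilities [19]. Let $\chi(b):=-\log\mathbb P(|g_1|\le b)$, which tends to zero as $b\to\infty$.

**Lemma 3.5** *Let $G\in\mathbb R^{d\times d}$ be symmetric and positive semidefinite. Suppose that $[-1,1]^d$ is covered by at most $e^R$ sets, on each of which $\langle v-v',G(v-v')\rangle\le4\delta^2$. Then, for all $b,\lambda>0$,*

$$
\tfrac12\log\det(I+G/\lambda)\le R+2d\chi(b)+b^2\delta^2/\lambda.
$$

*Proof* For independent standard Gaussian vectors $g,g'$, diagonalization gives

$$
\det(I+G/\lambda)^{-1/2}=\mathbb E\exp\Big(-\frac{\langle g-g',G(g-g')\rangle}{4\lambda}\Big).
$$

We take closures of the covering sets, scale them by $b$, and pass to a Borel partition of $[-b,b]^d$. By the Cauchy–Schwarz inequality, $g$ and $g'$ lie in the same part with probability at least $e^{-R-2d\chi(b)}$. On this event, the integrand is at least $e^{-b^2\delta^2/\lambda}$. □

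Let $r\in(1,\infty]$ be the conjugate exponent of $p/2$. Let $\mathcal W$ be the set of $1/N$-periodic functions $w\ge0$ with $\|w\|_{L^r(0,1)}\le1$. For $w\in\mathcal W$, we write

$$
\|y\|_{w,n}^2:=\int_0^{n/N}w(t)\|y(t)\|_Z^2\,dt.
$$

**Lemma 3.6** *Let $w\in\mathcal W$ and $n=n_1+n_2\le2N$ with $n_1,n_2\ge1$. Suppose that $[-1,1]^{mn}$ is covered by at most $e^R$ sets, on each of which $\|K(v-v')\|_{w,n}\le2\delta$. Then, for all $b,\lambda>0$, there is a linear map $F:\mathbb R^m\to(\mathbb R^m)^{n_1}$ such that $(Fv)_1=v$ and*

$$
|Fv|^2+\frac1\lambda\|KFv\|_{w,n_1}^2\le\exp\Big(\frac{2}{n_2}\Big(R+2mn\chi(b)+\frac{b^2\delta^2}{\lambda}\Big)\Big)|v|^2\quad\text{for all }v\in\mathbb R^m.
$$

*Proof* For $l\le n$, let $\Gamma_l$ be the matrix of the quadratic form $|c|^2+\lambda^{-1}\|Kc\|_{w,l}^2$ on $(\mathbb R^m)^l$. Since $K$ is time-invariant and $w$ is periodic, deleting the first block row and column of $\Gamma_l$ leaves $\Gamma_{l-1}$. The corresponding Schur complements $\Sigma_l\in\mathbb R^{m\times m}$, with $\Sigma_1=\Gamma_1$, satisfy

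$$
\langle v,\Sigma_lv\rangle=\min_{c:\,c_1=v}\langle c,\Gamma_lc\rangle,\qquad\det\Gamma_n=\prod_{l=1}^n\det\Sigma_l.
$$

By causality, dropping the last block of $c$ and the last cell of the horizon does not increase the quadratic form. Hence $I\preceq\Sigma_1\preceq\dots\preceq\Sigma_n$, and

$$
\|\Sigma_{n_1}\|^{n_2}\le(\det\Sigma_{n_1})^{n_2}\le\det\Gamma_n.
$$

Let $Fv$ be the minimizer for $l=n_1$, which is linear in $v$. Lemma 3.5 bounds $\det\Gamma_n$ and gives the claim. □

## 4 Entropy numbers and convergence rate

For $T\in\{1,2\}$, we consider the set of states

$$
Y_N^T:=\big\{(Kv)|_{(0,T)}:v\in[-1,1]^{mTN}\big\}\subset L^p((0,T),Z).
$$

**Theorem 4.1** *Let Assumption 1 hold. There are $\gamma,C>0$, depending only on $\Xi$ and $U$, such that for all $N$*

$$
c_U\operatorname{ent}\big(N\log M,\,Y_N^1\big)\le E_N\le C\sqrt p\,\operatorname{ent}\big(\gamma N,\,Y_N^2\big).
$$

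*Proof* By (2.1), the $M^N$ balls with centers $K(q-x_U)/c_U$, $q\in\Xi^N$, and radius $E_N/c_U$ cover $Y_N^1$. This is the lower bound.

For the upper bound, set $\gamma:=\frac16\log(1+\varepsilon_0^2)$ and choose $b$ with $4m\chi(b)\le\gamma$. Let $\delta>\operatorname{ent}(\gamma N,Y_N^2)$ and $\lambda:=2b^2\delta^2/(\gamma N)$. Let $\mathcal F$ be the compact convex set of linear maps $F:\mathbb R^m\to(\mathbb R^m)^N$ with

$$
(Fv)_1=v,\qquad\sum_{i\ge2}|(Fv)_i|^2\le\varepsilon_0^2|v|^2\quad\text{for all }v.
$$

For $w\in\mathcal W$, Hölder's inequality gives $\|y\|_{w,2N}^2\le2\|y\|_{L^p((0,2),Z)}^2$. Thus Lemma 3.6 applies with $n_1=n_2=N$, $R=\gamma N$, and $\sqrt2\delta$ in place of $\delta$. The exponential factor in that lemma is at most $e^{6\gamma}=1+\varepsilon_0^2$. Consequently,

$$
\text{for every }w\in\mathcal W\text{ there is }F\in\mathcal F\text{ with }\|KFv\|_{w,N}^2\le\lambda\varepsilon_0^2|v|^2\text{ for all }v. \tag{4.1}
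$$

We remove the dependence of $F$ on $w$. With the unit vectors $\mathbf e_1,\dots,\mathbf e_m$, define the $1/N$-periodic function

$$
V_F(t):=\sum_{l=1}^m\ \sum_{j\in\mathbb Z:\ 0<t+j/N<1}\|(KF\mathbf e_l)(t+j/N)\|_Z^2.
$$

Then $\int_0^1wV_F=N\sum_l\|KF\mathbf e_l\|_{w,N}^2$. This expression is convex and continuous in $F$, and it is linear and continuous in $w$. Since $\mathcal F$ is compact and convex and $\mathcal W$ is convex, the minimax theorem [22] and (4.1) give

$$
\min_{F\in\mathcal F}\|V_F\|_{L^{p/2}(0,1)}=\sup_{w\in\mathcal W}\min_{F\in\mathcal F}\int_0^1wV_F\le Nm\lambda\varepsilon_0^2=C_1^2\delta^2,
$$

where $C_1^2:=2mb^2\varepsilon_0^2/\gamma$.

Take a minimizer $F$, and let $I+H$ be the block lower triangular Toeplitz matrix with first block column $F$. Then $\|H_i\|\le\varepsilon_0$ for all $i$, and

$$
K(I+H)u=\sum_{i=1}^NS_{(i-1)/N}KFu_i\quad\text{on }(0,1).
$$

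Hence, for a.a. $t\in(0,1)$, the centered Gaussian vector $X_t:=(K(I+H)g)(t)$ satisfies $\mathbb E\|X_t\|_Z^2\le V_F(t)$. Diagonalizing its covariance and using Minkowski's inequality with $(\mathbb E|g_1|^p)^{2/p}\le p$, we obtain $\mathbb E\|X_t\|_Z^p\le(pV_F(t))^{p/2}$.

The seminorm $\Phi(u):=\|K(I+H)u\|_{L^p((0,1),Z)}$ therefore satisfies $\mathbb E\Phi(g)\le\sqrt p\,C_1\delta$. Theorem 3.4 gives $E_N\le C_0C_1\sqrt p\,\delta$, and we let $\delta$ decrease to the entropy number. □

**Corollary 4.2** *Let Assumption 1 hold, and let $Y\subset L^p((0,2),Z)$ be the image under $K$ of all measurable $[-1,1]^m$-valued controls. Then $E_N\le C\sqrt p\,\operatorname{ent}(\gamma N,Y)$. In particular, $\operatorname{ent}(R,Y)=O(R^{-s})$ implies $E_N=O(N^{-s})$, for every $s>0$.*

*Proof* We have $Y_N^2\subset Y$. □

**Remark 4.3** Neither causality nor a longer horizon can be omitted. Let $\Xi=\{0,1\}$. The non-causal filter $Kx\equiv\int_0^1x$ has rank one, so its entropy numbers decay exponentially, but $E_N\ge1/(2N)$ for large $N$. For the causal delay $K=S_{1-1/N}$, the set $Y_N^1$ is a segment of length $2N^{-1/p}$, and $E_N$ is of order $N^{-1/p}$. Thus the upper bound in Theorem 4.1 fails with $Y_N^1$ in place of $Y_N^2$.

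## 5 Application to signal processing

In this section, $m=1$ and $Kx=k*x$ for a real kernel $k\in L^1(0,1)$. The relaxed controls are arbitrary measurable functions with values in $U$. We prove lower bounds in $L^1$ and upper bounds in $L^\infty$, so the results hold in every $L^p$, $1\le p\le\infty$.

### 5.1 A lower bound on the entropy of every causal filter

Let $\mathcal H(L)$ be the logarithm of the least number of balls of radius $e^{-L}$ in $L^1(0,1)$ that cover $\{k*x:\|x\|_{L^\infty(0,1)}\le1\}$. It is finite by compactness.

**Theorem 5.1** *If $k\in L^1(0,1)$ is nonzero, then*

$$
\sum_{j\ge0}\frac{4^j}{1+\mathcal H(2^j)}<\infty.
$$

The idea is that a small covering yields a feedback filter that almost annihilates $k$. The transfer function of this filter is small only on a narrow set of frequencies. The Laplace transform of $k$ must be small on the rest, and causality limits how small it can be.

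*Proof* Set $\kappa(t):=\int_0^tk$ on $(0,1)$. Then $\kappa\ne0$ and $\|\kappa*x\|_{L^2(0,1)}\le\|k*x\|_{L^1(0,1)}$. Take $a<1$, $\mu$ and $\omega$ from Lemma A.1. Fix $T\in(a,1)$, and set $\vartheta:=1-a/T>0$.

Let $N_j:=\max\{4^j,\lceil\mathcal H(2^j)\rceil\}$. It suffices to show that $\sum_j4^j/N_j<\infty$. Indeed, this forces $N_j>4^j$, and thus $N_j\le1+\mathcal H(2^j)$, for large $j$. The indices with $N_j>8^j$ contribute a convergent series. We therefore consider a large $j$ with $N_j\le8^j$ and write $L=2^j$ and $N=N_j$, so that $L^2\le N\le L^3$. The constants below do not depend on $j$.

We apply Lemma 3.6 to convolution with $\kappa$, with $p=2$, $w=1$ and

$$
n=N,\quad n_1=\lceil TN\rceil,\quad R=N,\quad\delta=e^{-L},\quad b=1,\quad\lambda=\delta^2.
$$

Since $n_2\ge(1-T)N/2$, we obtain $c\in\mathbb R^{n_1}$ with

$$
c_1=1,\qquad|c|\le C,\qquad\|\kappa*c\|_{L^2(0,T)}\le Ce^{-L}.
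$$

Moreover, $\|\kappa*c\|_{L^1(0,\infty)}\le C$. Let $\sigma:=L/T$, and denote Laplace transforms by a hat. Splitting the Laplace integral at $T$ gives

$$
|\hat\kappa(s)\hat c(s)|\le Ce^{-L}\quad\text{for }\operatorname{Re}s=\sigma. \tag{5.1}
$$

With $Q(z):=\sum_lc_lz^{l-1}$, we have $\hat c(s)=s^{-1}(1-e^{-s/N})Q(e^{-s/N})$. For $|s|\le N/2$, the factor in front of $Q$ has modulus at least $1/(2N)$. For such $s$, (5.1) implies

$$
L\le\log\frac{\|\kappa\|_{L^1}}{|\hat\kappa(s)|}+\log^-|Q(e^{-s/N})|+\log N+C. \tag{5.2}
$$

Since $Q(0)=1$, the mean of $\log|Q|$ on the circle $|z|=e^{-\sigma/N}$ is nonnegative. The mean of $\log^+|Q|\le|Q|^2$ on this circle is at most $|c|^2$. Hence the same bound holds for the mean of $\log^-|Q|$, and

$$
\int_{-\pi N}^{\pi N}\log^-\big|Q(e^{-(\sigma+\mathrm iy)/N})\big|\,dy\le C_2N. \tag{5.3}
$$

Set $C_3:=\max\{1/T,2C_2/\vartheta\}$ and $B=B_j:=C_3N/L$. Then $\sigma\le B\le N/4$ for large $j$. We integrate (5.2) over $s=\sigma+\mathrm iy$, $|y|\le B$. Lemma A.1 and (5.3) give

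$$
2BL\le(2a+\omega(B))\frac{BL}{T}+\mu(B)+C_2N+2B(3\log L+C).
$$

Here $C_2N\le\vartheta BL/2$, and $\omega(B)\to0$ as $j\to\infty$. Thus, for all sufficiently large $j$ under consideration,

$$
\vartheta\,2^jB_j\le\mu(B_j). \tag{5.4}
$$

We group these indices by the integer $l$ with $2^{l-1}<B_j\le2^l$. By (5.4), the numbers $2^j$ in one group are at most $2\mu(2^l)/(\vartheta2^l)$. They are distinct powers of two, so their sum is at most twice this bound. Summing over the groups yields

$$
\sum_j\frac{4^j}{N_j}=C_3\sum_j\frac{2^j}{B_j}\le\frac{8C_3}{\vartheta}\sum_{l\ge0}\frac{\mu(2^l)}{4^l}<\infty.\qquad\square
$$

### 5.2 Sharp limits on the convergence rate

**Definition 5.2** Let $(L_N)_N\subset[0,\infty)$ and $1\le p\le\infty$. Consider the estimate

$$
\|k*(q-x)\|_{L^p(0,1)}\le e^{-L_N}. \tag{5.5}
$$

1. The kernel $k$ *achieves $(L_N)_N$ in $L^p$ on prescribed grids* if, for all large $N$, there is a partition of $(0,1)$ into at most $N$ measurable cells such that every measurable $x:(0,1)\to U$ satisfies (5.5) with some $\Xi$-valued $q$ that is constant on the cells.
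2. The kernel $k$ *achieves $(L_N)_N$ in $L^p$ on adapted grids* if, for all large $N$, every measurable $x:(0,1)\to U$ satisfies (5.5) with some $\Xi$-valued step function $q$ with at most $N$ steps. The breakpoints may depend on $x$.

**Theorem 5.3** *Let $k\in L^1(0,1)$ be nonzero.*

1. *If $k$ achieves $(L_N)_N$ in $L^1$ on prescribed grids, then $\sum_NL_N^2/N^2<\infty$.*
2. *If $k$ achieves $(L_N)_N$ in $L^1$ on adapted grids, then $\sum_NL_N/N^2<\infty$.*

*Proof* Set $L_N':=L_N-\log(2/c_U)$. It suffices to prove the claims for $L_N'$, with the sums restricted to those large $N$ for which $L_N'\ge1$. We use the bound $\sum_{N\ge t}N^{-2}\le2/t$ for $t>0$.

On prescribed grids there are at most $M^N$ controls $q$. Applying (5.5) to $x=x_U+c_Uv$ with $\|v\|_{L^\infty}\le1$ shows that $\mathcal H(L)\le N\log M$ for $L\le L_N'$. Hence $L_N'\ge2^j$ implies $1+\mathcal H(2^j)\le CN$. By Theorem 5.1,

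$$
\sum_N\frac{(L_N')^2}{N^2}\le\sum_{j\ge0}4^{j+1}\sum_{N:\,L_N'\ge2^j}\frac1{N^2}\le8C\sum_{j\ge0}\frac{4^j}{1+\mathcal H(2^j)}<\infty.
$$

For adapted grids, let $1\le L\le L_N'$ and $G:=N\lceil2D\|k\|_{L^1}e^L/c_U\rceil$. We move each breakpoint of $q$ to a nearest multiple of $1/G$. This changes $k*q$ by at most $\|k\|_{L^1}DN/G\le c_Ue^{-L}/2$ in $L^1$. The number of resulting controls is at most

$$
M^N\sum_{i\le N}\binom Gi\le M^N(eG/N)^N.
$$

Thus $1+\mathcal H(L)\le CNL$. Taking $L=2^j$, we obtain

$$
\sum_N\frac{L_N'}{N^2}\le\sum_{j\ge0}2^{j+1}\sum_{N:\,L_N'\ge2^j}\frac1{N^2}\le4C\sum_{j\ge0}\frac{4^j}{1+\mathcal H(2^j)}<\infty.\qquad\square
$$

**Theorem 5.4** *Let $(L_N)_N\subset[0,\infty)$ be nondecreasing. In each of the following cases, there is a kernel $k\in C^\infty(\mathbb R)$ with $k\ge0$, $\int k=1$ and support in $[0,1/4]$ that has the stated property.*

1. *If $\sum_NL_N^2/N^2<\infty$, then $k$ achieves $(L_N)_N$ in $L^\infty$ on prescribed grids, which may be taken equidistant.*
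2. *If $\sum_NL_N/N^2<\infty$, then $k$ achieves $(L_N)_N$ in $L^\infty$ on adapted grids. This holds even with $\operatorname{conv}\Xi$ in place of $U$.*

*Proof* Let $n_j:=\lceil L_{2^{j+1}}\rceil+j$ for $j\ge1$, and let $C_4$ be the constant of Lemma A.2. Set

$$
\ell_j:=2eC_4\,n_j2^{-j}\ \text{ in case 1},\qquad\ell_j:=2eC_4\,2^{-j}\ \text{ in case 2}.
$$

Since $(L_N)_N$ is nondecreasing, summation over dyadic blocks gives $\sum_jn_j\ell_j<\infty$ in both cases. Choose $j_0$ with $\sum_{j\ge j_0}n_j\ell_j\le1/4$.

We use the classical infinite convolution construction, see [14, Sect. 1.3]. For each $j\ge j_0$, take $n_j$ random variables that are uniform on $[0,\ell_j]$, all of them independent. Let $k$ be the density of their sum. The derivative of the uniform density on $[0,\ell]$ is a measure of total variation $2/\ell$. Hence $k$ is smooth and $\|k^{(n_j)}\|_{L^1}\le(2/\ell_j)^{n_j}$.

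For $2^j\le N<2^{j+1}$, we apply the corresponding part of Lemma A.2 with $n=n_j$. In case 2 this is allowed for large $j$ because $n_j=o(2^j)$. In both cases the error is at most $De^{-n_j}$, which is at most $e^{-L_N}$ once $j\ge\log D$. □

**Remark 5.5** Some nonzero causal kernel has worst-case error $O(\exp(-\sqrt N/\log^\beta N))$ on prescribed grids if and only if $\beta>1/2$. On adapted grids, the error $O(\exp(-N/\log^\beta N))$ is possible if and only if $\beta>1$. In particular, the exponential accuracy known for bandlimited signals [11] is impossible for every nonzero causal kernel on a finite horizon.

## 6 A non-compact filter

We return to the error $E_N$ of Definition 2.1, with $m=1$, $Z=\mathbb R$ and $p=2$. Let $Kx=\nu*x$ for a finite signed measure $\nu$ on $[0,1/2]$.

### 6.1 A criterion in the frequency domain

With $y:=\nu*\mathbf 1_{[0,1/N)}$, we define

$$
\Psi_N(\theta):=N\int_0^{1/N}\Big|\sum_jy(t+j/N)e^{\mathrm ij\theta}\Big|^2dt,\qquad R_N(\delta):=\operatorname{av}\big(\log(1+\Psi_N/\delta^2)\big).
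$$

For $c\in\ell^2$ and $Q_c(\theta):=\sum_{l\ge1}c_le^{\mathrm i(l-1)\theta}$, Parseval's identity gives

$$
N\|\nu*c\|_{L^2(\mathbb R)}^2=\operatorname{av}(|Q_c|^2\Psi_N). \tag{6.1}
$$

We use Szegő's theorem [10] in the following form. If $W$ is a positive even trigonometric polynomial, then the minimum of $\operatorname{av}(|Q_c|^2W)$ over real $c\in\ell^2$ with $c_1=1$ is $\exp\operatorname{av}(\log W)$. The role of such logarithmic integrals in the design of feedback filters is classical [9]. Theorem 3.4 supplies the stability that is needed for a fixed finite set $\Xi$.

**Proposition 6.1** *There are $R_1,R_2,C>0$, depending only on $\Xi$ and $U$, such that for all $N\ge2$ and $\delta>0$*

$$
R_N(\delta)\le R_1\ \Longrightarrow\ E_N\le C\delta,\qquad\quad E_N\le\delta\ \Longrightarrow\ R_N(\delta)\le R_2.
$$

*Proof* Let $W:=1+\Psi_N/\delta^2$ and $R_1:=\log(1+\varepsilon_0^2)$. If $R_N(\delta)\le R_1$, then Szegő's theorem and (6.1) give $c$ with

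$$
c_1=1,\qquad\sum_{l\ge2}c_l^2\le\varepsilon_0^2,\qquad N\|\nu*c\|_{L^2(\mathbb R)}^2\le\varepsilon_0^2\delta^2.
$$

Let $I+H$ be the lower triangular Toeplitz matrix with first column $(c_1,\dots,c_N)$. By causality, $\mathbb E\|K(I+H)g\|_{L^2(0,1)}^2\le\varepsilon_0^2\delta^2$. Theorem 3.4 gives $E_N\le C_0\varepsilon_0\delta$.

Conversely, let $E_N\le\delta$ and $n:=\lfloor N/2\rfloor\ge N/3$. Controls on the first $n$ cells have states supported in $[0,1]$. Let $G$ be the Gram matrix of $K$ on these controls, and let $\lambda:=\delta^2/N$. By (6.1), $I+G/\lambda$ is the Toeplitz matrix with symbol $W$. Each of its $n$ successive Schur complements is at least $e^{R_N(\delta)}$ by Szegő's theorem. We apply Lemma 3.5 with $b=1$ to the covering from the lower bound in Theorem 4.1 and obtain

$$
nR_N(\delta)\le\log\det(I+G/\lambda)\le2\big(N\log M+2n\chi(1)+N/c_U^2\big).\qquad\square
$$

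### 6.2 Convolution with a Cantor measure

Let $\nu$ be the law of $\sum_{j\ge2}2b_j3^{-j}$, where the $b_j$ are independent and uniform on $\{0,1\}$. This is the Cantor measure on $[0,1/3]$.

**Theorem 6.2** *Let $Kx=\nu*x$, and let $N$ run through the powers $3^{n+1}$, $n\ge1$.*

1. *For $\Xi=\{0,1\}$ and $x\equiv1/2$, the $L^2$ state error of SUR is bounded away from zero. In particular, $K$ violates the compactness assumption of [17].*
2. *For all $\Xi\subset\mathbb R$ and $U$ as in Assumption 1 and all $\varepsilon>0$, there are $c,C_\varepsilon>0$ such that*
$$
cN^{-\log2/\log3}\le E_N\le C_\varepsilon N^{-\log2/\log3+\varepsilon}.
$$

*Proof* The measure $\nu$ is the convolution of the Cantor measure on $[0,1/N]$ with $n$ measures that put mass $1/2$ at $0$ and at $2\cdot3^l/N$, $l=0,\dots,n-1$. Let $\varphi$ be the Cantor function on $[0,1]$. Then

$$
\Psi_N(\theta)=\Psi_*(\theta)\prod_{l=0}^{n-1}\cos^2(3^l\theta),\qquad\Psi_*(\theta):=\int_0^1\big|\varphi(t)+(1-\varphi(t))e^{\mathrm i\theta}\big|^2dt, \tag{6.2}
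$$

and $0<\psi_0:=\int_0^1(2\varphi-1)^2\le\Psi_*\le1$.

For $x\equiv1/2$, SUR alternates between the two values. Thus $q-x$ is a square wave of period $2/N$, and the delays $2\cdot3^l/N$ are multiples of this period. For $t>1/3$, we get

$$
|K(q-x)(t)|=\tfrac12\big|2\varphi(Nt-\lfloor Nt\rfloor)-1\big|.
$$

Hence $\|K(q-x)\|_{L^2(0,1)}^2\ge\psi_0/6$, although $q-x$ tends to zero in the weak* topology. This proves the first claim.

Since $\operatorname{av}(\log\cos^2)=-\log4$, (6.2) gives $R_N(\delta)\ge\log\psi_0-n\log4-2\log\delta$. Proposition 6.1 yields $E_N\ge c2^{-n}$, which is the lower bound.

For the upper bound, choose $d\in\mathbb N$ and a $2\pi$-periodic function $f\ge\log\cos^2$ that is constant on $3^d$ equal subintervals of $[0,2\pi)$ and satisfies $\operatorname{av}(f)\le-\log4+\varepsilon$. By monotone convergence, the cellwise supremum has these properties for large $d$.

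The value $f(3^l\theta)$ depends only on the ternary digits $l+1,\dots,l+d$ of $\theta/(2\pi)$. These values are therefore independent when $l$ runs through one residue class modulo $d$. Hölder's inequality over the $d$ classes gives

$$
\operatorname{av}(\Psi_N^t)\le\big(\operatorname{av}(e^{tdf})\big)^{n/d}\le\big(4^{-n}e^{2\varepsilon n}\big)^t
$$

for a sufficiently small $t\in(0,1]$ that does not depend on $n$. Since $\log(1+z)\le z^t/t$ for $z\ge0$, we have $R_N(\delta)\le R_1$ for $\delta=(tR_1)^{-1/(2t)}2^{-n}e^{\varepsilon n}$. Proposition 6.1 and $e^n\le N$ complete the proof. □

**Remark 6.3** The example shows what the $\ell^2$ condition gains. For $\Xi=\{\pm1\}$ and $|x|\le\beta$ with $0<\beta<1$, the classical stability condition is $\sum_{l\ge2}|c_l|\le2-\beta$, see [7]. The Riesz product $2^n\prod_{l<n}\cos^2(3^l\theta)$ has mean one, and its other Fourier coefficients have modulus at most $1/2$. By the Cauchy–Schwarz inequality, every filter with $c_1=1$ that satisfies the classical condition has noise gain

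$$
\operatorname{av}(|Q_c|^2\Psi_N)^{1/2}\ge\tfrac\beta2\sqrt{\psi_0}\,2^{-n/2}.
$$

This is only half the exponent of Theorem 6.2.

## 7 Conclusion

For relaxed controls that keep a margin from the boundary, the compactness principle of [17] has a quantitative form. Entropy numbers bound the optimal rounding error of a linear, causal, time-invariant system from both sides, for cellwise constant controls. For scalar integrable kernels, causality also limits how fast the entropy numbers can decay, which leads to the two sharp summability tests of Sect. 5.

Several questions remain open. The proof of Theorem 3.4 does not give an efficient algorithm, although the rounding in Theorem 5.4, part 1, is explicit. The two entropy indices in Theorem 4.1 differ by a constant factor, so the theorem does not determine the constant in a stretched exponential rate. Finally, Theorem 4.1 does not cover $p<2$, $p=\infty$, or relaxed controls that touch the boundary of $\operatorname{conv}\Xi$.

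## A Auxiliary statements for Sect. 5

**Lemma A.1** *Let $\kappa\in L^1(0,1)$ be nonzero, and let $\hat\kappa(s)=\int_0^1\kappa(t)e^{-st}dt$. There are $a\in[0,1)$, a nondecreasing function $\mu\ge0$ with $\sum_{l\ge0}4^{-l}\mu(2^l)<\infty$, and a function $\omega$ with $\omega(B)\to0$ as $B\to\infty$, such that*

$$
\int_{-B}^B\log\frac{\|\kappa\|_{L^1}}{|\hat\kappa(\sigma+\mathrm iy)|}\,dy\le(2a+\omega(B))B\sigma+\mu(B)\quad\text{for }0<\sigma\le B.
$$

*Proof* The function $\hat\kappa/\|\kappa\|_{L^1}$ is analytic, not identically zero, and bounded by one on the right half-plane. Its canonical factorization [8, Chap. 11] gives, for $s=\sigma+\mathrm iy$,

$$
\log\frac{\|\kappa\|_{L^1}}{|\hat\kappa(s)|}=a\sigma+\frac1\pi\int_{\mathrm i\mathbb R}\frac{\sigma\,d\zeta_0(z)}{|s-z|^2}+\frac12\sum_n\log\Big(1+\frac{4\sigma\operatorname{Re}z_n}{|s-z_n|^2}\Big). \tag{A.1}
$$

Here $a\ge0$, $\zeta_0$ is a positive measure, and the $z_n$ are the zeros in the open half-plane, repeated according to multiplicity. Moreover, the measure $\zeta$ obtained by adding to $\zeta_0$ a mass $2\pi\operatorname{Re}z_n$ at each $z_n$ satisfies $\int(1+|z|^2)^{-1}d\zeta<\infty$.

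By (A.1), $e^{as}\hat\kappa(s)/(1+s)$ belongs to the Hardy space $H^2$. The Paley–Wiener theorem shows that $\int_0^te^{-(t-t')}\kappa(t')\,dt'$ vanishes for $t<a$. Hence $\kappa=0$ on $(0,a)$, and so $a<1$.

Set $\mu(B):=\zeta(\{|z|\le4B\})$ and $\omega(B):=\frac8\pi\int_{|z|>4B}|z|^{-2}d\zeta$. The integrability of $\zeta$ gives the stated properties of $\mu$ and $\omega$.

Over $y\in\mathbb R$, the Poisson kernel in (A.1) has integral one, and the term of $z_n$ has integral $2\pi\min\{\sigma,\operatorname{Re}z_n\}$. The points with $|z|\le4B$ therefore contribute at most $\mu(B)$. For $|z|>4B$ and $|y|\le B$, we have $|s-z|\ge|z|/2$. Using $\log(1+t)\le t$, we see that these points contribute at most $\sigma\omega(B)/2$ to the integrand. Integration over $|y|\le B$ gives the claim. □

The first part of the next lemma combines a sum-up rule with a continuous-time version of Güntürk's filters with quadratically spaced delays [11].

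**Lemma A.2** *Let $m=1$ and $C_4:=28D/\rho$. Let $k\in C_c^\infty(\mathbb R)$ vanish on $(-\infty,0)$, and let $n,N\ge1$.*

1. *For every measurable $x:(0,1)\to U$, there is $q\in\Xi^N$ with*
$$
\|k*(q-x)\|_{L^\infty(0,1)}\le D(C_4n/N)^n\|k^{(n)}\|_{L^1}.
$$
2. *If $N>n$, then for every measurable $x:(0,1)\to\operatorname{conv}\Xi$, there is a $\Xi$-valued step function $q$ with at most $N$ steps and*
$$
\|k*(q-x)\|_{L^\infty(0,1)}\le D(C_4/N)^n\|k^{(n)}\|_{L^1}.
$$

*Proof* 1. The Lagrange weights for extrapolating from the nodes $h,4h,\dots,n^2h$ to $0$ are

$$
d_i=\prod_{l\ne i}\frac{l^2}{l^2-i^2},\qquad|d_i|=\frac{2(n!)^2}{(n-i)!\,(n+i)!}\le2.
$$

The Hermite–Genocchi formula for the interpolation error gives

$$
\Big\|k-\sum_{i=1}^nd_i\,k(\cdot-i^2h)\Big\|_{L^1}\le n!\,h^n\|k^{(n)}\|_{L^1}.
$$

We average over $h\in[h_0,2h_0]$, where $h_0:=14D/(\rho N)\ge1/N$, and obtain

$$
\|k-k*\phi\|_{L^1}\le(2nh_0)^n\|k^{(n)}\|_{L^1},\qquad\phi:=\sum_{i=1}^n\frac{d_i}{i^2h_0}\mathbf 1_{[i^2h_0,\,2i^2h_0]}. \tag{A.2}
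$$

We construct $q$ and a residual $v$ cell by cell, starting with $v=0$ on $(-\infty,0)$. On the $j$-th cell, the function $\tilde x:=x+\phi*v$ depends only on values of $v$ from earlier cells, because $h_0\ge1/N$. Choose $q_j\in\Xi$ to minimize $|\int_0^{j/N}(\tilde x-q)|$, and set $v:=\tilde x-q$ on this cell.

We claim that $\tilde x\in\operatorname{conv}\Xi$ on every cell and that $|\int_0^{j/N}v|\le D/N$ for every $j$. Suppose this holds before the $j$-th cell. Then $|v|\le D$ there, and $|\int_0^tv|\le2D/N$ for $t\le(j-1)/N$. On the $j$-th cell, it follows that

$$
|\phi*v|\le\sum_{i\ge1}\frac{2}{i^2h_0}\cdot\frac{4D}{N}\le\rho,
$$

so $\tilde x\in\operatorname{conv}\Xi$ by (2.1). The sum of $N\int_0^{(j-1)/N}v$ and the mean of $\tilde x$ on this cell lies in $[\min\Xi-D,\max\Xi+D]$. Its distance from $\Xi$ is therefore at most $D$, which proves the claim.

On $(0,1)$, we have $x-q=v-\phi*v$, and hence $k*(x-q)=(k-k*\phi)*v$. The estimate follows from (A.2) and $|v|\le D$.

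2. We use the classical solution of the Markov moment problem [16, Chap. VIII]. For every measurable function on an interval with values in $[\min\Xi,\max\Xi]$, there is a step function with at most $n$ jumps that takes only the two extreme values and has the same moments of orders $0,\dots,n-1$.

We apply this on each of $J':=\lfloor N/(n+1)\rfloor\ge N/(4n)$ equal subintervals of $(0,1)$. The resulting $q$ has at most $N$ steps. Subtracting a Taylor polynomial of $k(t-\cdot)$ of degree $n-1$ on each subinterval gives

$$
\|k*(q-x)\|_{L^\infty(0,1)}\le\frac{D\,\|k^{(n)}\|_{L^1}}{(J')^n(n-1)!}\le D\Big(\frac{8e}{N}\Big)^n\|k^{(n)}\|_{L^1},
$$

where we used $n^n/(n-1)!\le(2e)^n$. Since $\rho\le D$, we have $8e\le C_4$. □
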